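# A Short Proof of the Closed-Form Bayesian AUC for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassan, Huttunen, Niemi and Tohka expressed the posterior expected area under the ROC curve of a linear classifier as an incomplete beta function, for two Gaussian classes with a common unknown covariance. We give a short, self-contained proof of their formula. The class means are removed by adding variances. The covariance is removed by cutting the cone of precision matrices into parallel half-lines, on each of which the posterior has the same gamma shape. No multidimensional integral or normalizing constant is evaluated, and no matrix is partitioned. The proof covers every proper normal-inverse-Wishart posterior, including those with non-integer degrees of freedom.

## 1. INTRODUCTION

When labelled samples are scarce, a classifier often has to be trained and assessed on the same data. Resampling does this at the cost of repeated training. A Bayesian alternative is to put a prior on the class distributions and report the posterior mean of the performance measure.

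Dalton and Dougherty [1] computed this mean for the error rate of a linear classifier in the Gaussian model, and Dalton [2] applied the same principle to the receiver operating characteristic (ROC). Hassan et al. [3, Proposition 1] then obtained a closed form for the area under the ROC curve (AUC), which they named CBAUC. With $P$ features, their proof first evaluates a $2P$-dimensional integral over the class means by recasting it as a classification error in dimension $2P+1$. The remaining integral, over covariance matrices, is quoted from [1, Lemma E.1].

Several known ideas bear on this computation. The AUC is the probability that a pair of new samples is ranked correctly [4]. Posterior expected probabilities can be computed from the predictive distribution of new samples, as Dalton and Yousefi [5] do for classification risk. In that distribution, Gaussian class means are integrated out by adding variances; see, for example, Brümmer [6]. Finally, a quadratic form in an inverse-Wishart matrix is inverse-gamma distributed, a classical fact usually derived from the theory of partitioned Wishart matrices [7, Section 3.2], [8, Chapter 8].

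In this paper, we combine these ideas and replace the partitioned-matrix theory by one geometric observation. If $\mathbf w$ is the weight vector, then the precision of the classifier's score is the multiple of $\mathbf w\mathbf w^T$ that must be subtracted from the precision matrix to make it singular. Its distribution can therefore be read directly from the posterior density. The references above are given for credit, and the proof relies on none of them.

## 2. BAYESIAN AUC

We use the model of [3]. The training samples $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^P$ have labels $y_i\in\{1,2\}$. Given $\boldsymbol\theta=(\boldsymbol\mu_1,\boldsymbol\mu_2,\boldsymbol\Sigma)$, they are independent, and class $j$ has distribution $\mathcal N(\boldsymbol\mu_j,\boldsymbol\Sigma)$. The covariance lies in the cone $\mathcal C$ of symmetric positive definite $P\times P$ matrices.

A linear classifier thresholds the score $\mathbf w^T\mathbf x+b$, where $\mathbf w\neq\mathbf 0$. The weights may depend on the training data, on which all probabilities below are conditioned.

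**Definition 1** ([3]). The *Bayesian AUC* of the classifier is the posterior expectation

$$
\mathrm{CBAUC}(\mathbf w)=E\left[\Phi\left(\frac{\mathbf w^T(\boldsymbol\mu_2-\boldsymbol\mu_1)}{\sqrt{2\,\mathbf w^T\boldsymbol\Sigma\mathbf w}}\right)\right],\tag{1}
$$

where $\Phi$ is the standard normal distribution function.

### 2.1. Posterior Parameter Densities

We recall the standard conjugate update to fix the notation. Write $Q(\mathbf a)=\mathbf a\mathbf a^T$. The normal-inverse-Wishart prior is

$$
p(\boldsymbol\theta)\propto\det(\boldsymbol\Sigma)^{-(\kappa+P+3)/2}\exp\Big(-\tfrac12\operatorname{Tr}\Big[\Big(\mathbf S+\sum_{j=1}^2\nu_jQ(\boldsymbol\mu_j-\mathbf m_j)\Big)\boldsymbol\Sigma^{-1}\Big]\Big).
$$

Let class $j$ have $n_j$ samples, with mean $\hat{\boldsymbol\mu}_j$. Multiplying by the likelihood adds $N$ to $\kappa$ and adds $\sum_iQ(\mathbf x_i-\boldsymbol\mu_{y_i})$ to the matrix in front of $\boldsymbol\Sigma^{-1}$. Completing the square in each $\boldsymbol\mu_j$ restores the form of the prior, with hyperparameters

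$$
\begin{gathered}
\kappa^*=\kappa+N,\qquad \nu_j^*=\nu_j+n_j,\qquad \mathbf m_j^*=\frac{n_j\hat{\boldsymbol\mu}_j+\nu_j\mathbf m_j}{\nu_j^*},\\
\mathbf S^*=\mathbf S+\sum_{i=1}^NQ(\mathbf x_i-\hat{\boldsymbol\mu}_{y_i})+\sum_{j=1}^2\frac{n_j\nu_j}{\nu_j^*}\,Q(\hat{\boldsymbol\mu}_j-\mathbf m_j).
\end{gathered}\tag{2}
$$

We assume only that the posterior is proper, as Definition 1 requires. This means that $\nu_1^*,\nu_2^*>0$, $\mathbf S^*\in\mathcal C$ and $\kappa^*>P-1$. Put

$$
d=\kappa^*-P+1>0,\qquad s=\mathbf w^T\mathbf S^*\mathbf w>0 .
$$

Given $\boldsymbol\Sigma$, the class means are then independent, with $\boldsymbol\mu_j\sim\mathcal N(\mathbf m_j^*,\boldsymbol\Sigma/\nu_j^*)$. The covariance is inverse-Wishart, which is to say that the precision matrix $\boldsymbol\Lambda=\boldsymbol\Sigma^{-1}$ has density

$$
p^*(\boldsymbol\Lambda)\propto\det(\boldsymbol\Lambda)^{d/2-1}\exp\big(-\tfrac12\operatorname{Tr}(\mathbf S^*\boldsymbol\Lambda)\big),\qquad\boldsymbol\Lambda\in\mathcal C.\tag{3}
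$$

To check the exponent, note that the two Gaussian densities absorb a factor $\det(\boldsymbol\Sigma)^{-1}$, leaving $\det(\boldsymbol\Lambda)^{(\kappa^*+P+1)/2}$. The derivative of inversion is $\mathbf H\mapsto-\boldsymbol\Lambda^{-1}\mathbf H\boldsymbol\Lambda^{-1}$. In terms of the eigenvalues $\lambda_i$ of $\boldsymbol\Lambda$, it contributes the Jacobian $\prod_{i\le k}(\lambda_i\lambda_k)^{-1}=\det(\boldsymbol\Lambda)^{-(P+1)}$.

### 2.2. Closed-Form Solution

The covariance enters Eq. (1) only through the scalar

$$
\tau=\tau(\boldsymbol\Lambda)=\frac1{\mathbf w^T\boldsymbol\Lambda^{-1}\mathbf w},
$$

so we first find its distribution.

**Lemma 1.** *The posterior density of $\tau$ is proportional to $\tau^{d/2-1}e^{-s\tau/2}$ on $(0,\infty)$.*

*Proof.* For $\boldsymbol\Lambda\in\mathcal C$, $u\in\mathbb R$ and $\mathbf v=\boldsymbol\Lambda^{-1/2}\mathbf w$, we have

$$
\boldsymbol\Lambda+u\,\mathbf w\mathbf w^T=\boldsymbol\Lambda^{1/2}(\mathbf I+u\,\mathbf v\mathbf v^T)\boldsymbol\Lambda^{1/2}.
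$$

The middle factor has eigenvalues $1,\dots,1$ and $1+u/\tau(\boldsymbol\Lambda)$. Hence

$$
\boldsymbol\Lambda+u\,\mathbf w\mathbf w^T\in\mathcal C\iff u>-\tau(\boldsymbol\Lambda),\tag{4}
$$

$$
\det(\boldsymbol\Lambda+u\,\mathbf w\mathbf w^T)=\frac{\det(\boldsymbol\Lambda)}{\tau(\boldsymbol\Lambda)}\,\big(\tau(\boldsymbol\Lambda)+u\big).\tag{5}
$$

In the space of symmetric matrices, take any line with direction $\mathbf w\mathbf w^T$ that meets $\mathcal C$. By (4), the intersection is a half-line $\{\mathbf B+r\,\mathbf w\mathbf w^T:r>0\}$. Applying (4) at the point with parameter $r$ shows that $\tau=r$ there.

Along this half-line, $\det(\boldsymbol\Lambda)$ is proportional to $r$ by (5), and $\operatorname{Tr}(\mathbf S^*\boldsymbol\Lambda)=\operatorname{Tr}(\mathbf S^*\mathbf B)+sr$. So the density (3) equals $r^{d/2-1}e^{-sr/2}$ times a factor that depends only on the line. By Tonelli's theorem, we may integrate first along these parallel lines and then across them. For every measurable $f\ge0$, this gives

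$$
E[f(\tau)]=K\int_0^\infty f(r)\,r^{d/2-1}e^{-sr/2}\,\mathrm dr,
$$

with $K$ independent of $f$. ∎

We can now prove the formula of Hassan et al. Recall that the regularized incomplete beta function $I(x;\alpha,\beta)$ is the distribution function of the density proportional to $z^{\alpha-1}(1-z)^{\beta-1}$ on $(0,1)$.

**Proposition 1** ([3]). *With the hyperparameters of Eq. (2), let*

$$
A^*=\frac{\mathbf w^T(\mathbf m_2^*-\mathbf m_1^*)\sqrt{\nu_1^*\nu_2^*}}{\sqrt{\nu_1^*+\nu_2^*+2\nu_1^*\nu_2^*}}.
$$

*Then*

$$
\mathrm{CBAUC}(\mathbf w)=\frac12+\frac{\operatorname{sgn}(A^*)}{2}\,I\left(\frac{A^{*2}}{A^{*2}+\mathbf w^T\mathbf S^*\mathbf w};\ \frac12,\ \frac{\kappa^*-P+1}{2}\right).\tag{6}
$$

*Proof.* Draw $\boldsymbol\theta$ from the posterior, and then draw independent new samples $\mathbf x_j'\sim\mathcal N(\boldsymbol\mu_j,\boldsymbol\Sigma)$ for $j=1,2$. Let $D=\mathbf w^T(\mathbf x_2'-\mathbf x_1')$. Given $\boldsymbol\theta$, the variable $D$ is normal with mean $\mathbf w^T(\boldsymbol\mu_2-\boldsymbol\mu_1)$ and variance $2\,\mathbf w^T\boldsymbol\Sigma\mathbf w$. Thus Eq. (1) says that $\mathrm{CBAUC}(\mathbf w)=\Pr(D>0)$.

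Given only $\boldsymbol\Sigma$, each $\mathbf x_j'$ is a Gaussian mean plus independent Gaussian noise. The two samples are therefore independent, with distributions $\mathcal N\big(\mathbf m_j^*,(1+1/\nu_j^*)\boldsymbol\Sigma\big)$. It follows that

$$
T=A^*-\frac{D}{\sqrt{2+1/\nu_1^*+1/\nu_2^*}}
$$

is $\mathcal N(0,1/\tau)$ given $\boldsymbol\Sigma$, and that $\mathrm{CBAUC}(\mathbf w)=\Pr(T<A^*)$.

By Lemma 1, the density of $T$ at $t$ is proportional to

$$
\int_0^\infty\tau^{1/2}e^{-t^2\tau/2}\cdot\tau^{d/2-1}e^{-s\tau/2}\,\mathrm d\tau\ \propto\ (s+t^2)^{-(d+1)/2},\tag{7}
$$

as is seen by rescaling $\tau$ by $s+t^2$. This density is even. With $Z=T^2/(T^2+s)$, we therefore have

$$
\Pr(T<A^*)=\frac12+\frac{\operatorname{sgn}(A^*)}2\,\Pr\left(Z<\frac{A^{*2}}{A^{*2}+s}\right).
$$

For $t>0$, the substitution $z=t^2/(t^2+s)$ gives $s+t^2=s/(1-z)$ and $\mathrm dt\propto z^{-1/2}(1-z)^{-3/2}\,\mathrm dz$. By (7), the density of $Z$ is then proportional to $z^{-1/2}(1-z)^{d/2-1}$. Its distribution function is $I(\,\cdot\,;1/2,d/2)$, which proves (6). ∎

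## 3. COMPARISON WITH EARLIER APPROACHES

The estimator is unchanged, so we refer to [3] for experiments and compare derivations instead. The only written proof of Proposition 1 that we know is the original one. Two shorter routes can be assembled from standard results, and we include them, counting the work inside the results that they would quote.

***The Original Proof***—The proof in [3] whitens both class means and constructs an auxiliary classifier in dimension $2P+1$. Here that step is an addition of variances. The covariance integral, which [3] quotes without proof, is evaluated here in full by Lemma 1 and the last paragraph of the proof of Proposition 1.

***Multivariate Predictive Densities***—In the manner of [5, 6], one can show that $\mathbf x_2'-\mathbf x_1'$ has a multivariate Student distribution and then project it onto $\mathbf w$. This takes three results: the value of the Wishart integral as a function of its scale matrix, the rank-one determinant identity, and the distribution of a projection of a multivariate Student vector. Our proof projects first and needs only the second of these, which is Eq. (5).

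***Partitioned Wishart Matrices***—One can also deduce Lemma 1 from [7, Theorems 3.2.10 and 3.2.11]. This is the route closest to ours. It changes basis so that $\mathbf w$ becomes a coordinate vector, identifies $\tau$ as a Schur complement by block inversion, and factors the Wishart density in block coordinates. The variant based on Gaussian sample matrices [8] requires integer degrees of freedom.

Our half-lines are a coordinate-free form of one step in the block computation, namely the shift from a diagonal entry to its Schur complement. The same shift appears in Wang's Gibbs sampler for precision matrices [9]. The proof of Lemma 1 shows that this step suffices, and that the change of basis and the block formulas can be dropped.

## 4. Conclusions

We have derived the closed-form Bayesian AUC for every nonzero weight vector and every proper normal-inverse-Wishart posterior. Once the posterior is written down, the proof consists of the eigenvalues of $\mathbf I+u\,\mathbf v\mathbf v^T$, Tonelli's theorem, the addition of Gaussian variances and two scalar substitutions. It also explains the parameter $(\kappa^*-P+1)/2$ in the formula. The determinant is linear along each half-line, so its exponent in the Wishart density passes unchanged to the precision of the score.
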